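# Exact Exponential Rates of Stable Lur'e Systems with Odd Nonlinearities via Self-Similar Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral quadratic constraints (IQCs) give upper bounds on the exponential decay rate of a linear system in feedback with a static slope-restricted nonlinearity. This work gives matching lower bounds. Consider a strictly proper single-input single-output discrete-time plant and the class of odd slope-restricted nonlinearities, and suppose that the worst-case rate is below one. We prove that, after an arbitrarily small widening of the slope interval, this rate is approached by *self-similar orbits*, which repeat exactly up to a scale factor. This is an analog of the Berger–Wang formula for the joint spectral radius. It follows that, for a plant with rational coefficients and slope intervals with a fixed rational center, a worst-case rate below one can be computed to any accuracy at all but countably many interval widths. These results extend to odd gradient nonlinearities in each fixed dimension. Without oddness, the orbit theorem holds with one additional signal dimension.

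## 1. Introduction

Robust analysis has two sides. A certificate shows that every admissible uncertainty meets a specification, and a counterexample shows that a tighter specification fails. For exponential decay rates, Boczar, Lessard, Packard and Recht [1] obtained certificates by exponentially weighting the IQCs of [2], following [3]. They compared their bounds with the rate of the linearized loop. That rate only bounds the worst case over a class of nonlinearities from below, and it can be strictly smaller (Section 6). When the two bounds differ, one cannot tell whether a better multiplier exists.

In this paper, we find a sufficient family of counterexamples. A self-similar orbit consists of a nonlinearity with $\phi(\lambda y)=\lambda\phi(y)$ and a trajectory with $x_N=\lambda x_0$. It decays at the rate $\lambda^{1/N}$. Take any strictly proper single-input single-output discrete-time plant whose worst-case rate over odd slope-restricted nonlinearities is below one. We show that such orbits approach that rate once the slope interval is widened by an arbitrarily small amount (Theorem 8). For rational data, this gives an algorithm that brackets the rate and is guaranteed to stop, with the same small allowance in the slope interval (Theorem 10).

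**A special case.** The corresponding fact is classical when the nonlinearity is replaced by a time-varying gain $g_k\in[-\ell,\ell]$. The worst-case rate is then the joint spectral radius of $\{A\pm\ell BC\}$. Any finite gain sequence can be repeated forever, and the Berger–Wang formula [4] says that these periodic sequences approach the worst case.

A trajectory of a static nonlinearity cannot simply be repeated. Its inputs at all times must lie on one graph, and an error made in closing the trajectory must be corrected by changing that graph. The correction is unavailable when outputs coincide or vanish. A vanishing output is the serious case, because the graph near the origin determines the entire future.

Our key step removes these coincidences at no cost in rate. The Borsuk–Ulam theorem provides a small perturbation that breaks a coincidence and then dies out exactly. Repeating this step produces stretches of time on which the inputs can be adjusted independently. These stretches are then used to close the trajectory.

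Section 2 fixes notation and Section 3 proves the main result. Section 4 treats computation, Section 5 gives the matching IQC certificates, Section 6 gives an example, and Section 7 concludes. The longer proofs are in the Appendix.

**Related work.** The rate certificates of [1] were extended to noncausal multipliers in [5], among other works. Van Scoy and Lessard [6] study exact rates when the uncertainty is *defined* by finitely many IQCs. Kharitenko and Scherer [7] show that the Zames–Falb stability test is exact when the signal dimension is unrestricted. Kharitenko [8] shows that it is not exact for scalar nonlinearities.

The closest results are those of Pokutta and Stellato [9] and of Pasechnyuk-Vilensky and Takáč [10]. They characterize the exact rates of Nesterov's method and the heavy-ball method by mixtures of planar spirals. Their arguments use convex duality, which is available because the dimension is free. Here the plant is general and the dimension is fixed, possibly equal to one, so the set of trajectories has no such convex description.

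Periodic orbits are used as counterexamples to stability in [11, 12]. We borrow the use of invariant measures from the study of the joint spectral radius [13]. The aim of closing a recurrent orbit comes from Pugh [14] and Mañé [15]. Their lemmas allow local perturbations of the whole state map, so they do not apply when only $\phi$ may change.

## 2. Notation and preliminaries

Let $G\neq0$ be a strictly proper real rational scalar transfer function, with minimal realization $(A,B,C)$ of order $n$. Signals take values in $\mathbb R^d$, and $A,B,C$ also denote their Kronecker products with $I_d$. Norms are Euclidean. We study

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\phi(y_k). \tag{1}$$

A gradient map with slopes in $[\alpha,\beta]$ is $\frac{\alpha+\beta}{2}I$ plus a gradient map with Lipschitz constant $\ell=\frac{\beta-\alpha}{2}$. Absorbing the linear part into $A$ preserves minimality. We may therefore work with

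$$\mathcal S^d_\ell=\{\phi=\nabla f:\ \phi(0)=0,\ \phi\text{ is }\ell\text{-Lipschitz on }\mathbb R^d\},\qquad \mathcal O^d_\ell=\{\phi\in\mathcal S^d_\ell:\ \phi\text{ is odd}\}.$$

For $d=1$ these are the usual slope-restricted classes. Increasing $\ell$ widens the slope interval at both ends.

Each class is compact under locally uniform convergence. It is also invariant under the rescaling $\phi_r(y):=\phi(ry)/r$ for $r>0$. If $x$ is a trajectory of $\phi$, then $x/r$ is a trajectory of $\phi_r$.

**Definition 1 (Worst-case rate).** For one of these classes $\mathcal C$, let

$$a_N(\mathcal C):=\max\{|x_N|:\ |x_0|=1,\ \phi\in\mathcal C\},\qquad \rho_\star(\mathcal C):=\inf_{N\ge1}a_N(\mathcal C)^{1/N}.$$

Rescaling shows that $a_N$ is submultiplicative. Hence $\rho_\star$ is the infimum of all $\rho$ for which $|x_k|\le c\rho^k|x_0|$ holds with one constant $c$ for the whole class. It does not depend on the minimal realization. Each $a_N$ is continuous and nondecreasing in $\ell$, so $\rho_\star$ is nondecreasing and right-continuous in $\ell$.

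We will modify nonlinearities in three ways. Let $\mathcal C_\ell$ be either $\mathcal S^D_\ell$ or $\mathcal O^D_\ell$, and let $\Sigma$ be $\{1\}$ or $\{\pm1\}$, respectively.

**Lemma 2.** There is a constant $\kappa$, depending only on $D$, with the following properties. Let $\phi\in\mathcal C_\ell$, $a\neq0$ and $0<r\le|a|/2$. Let $U$ be the union of the open balls of radius $r$ about the points $\sigma a$, $\sigma\in\Sigma$.

(a) *Flattening.* For every $\epsilon>0$, some element of $\mathcal C_{\ell+\epsilon}$ equals $\phi$ outside $U$ and equals the constant $\phi(a)$ near $a$.

(b) *Bumps.* For $v\in\mathbb R^D$ there is a map $\Theta_{a,r,v}\in\mathcal C_{\kappa|v|/r}$, linear in $v$ and bounded by $\kappa|v|$. It vanishes outside $U$ and equals $v$ on the ball of radius $r/2$ about $a$.

(c) *Gluing.* Suppose $0<\lambda\le1/4$ and $|\phi_\lambda-\phi|\le\delta$ on $\{|y|\le3R\}$. Then there is $\psi\in\mathcal C_{\ell+\kappa\delta/R}$ with $\psi_\lambda=\psi$ and $|\psi-\phi|\le\kappa\delta\lambda$ on $\{|y|\le R\}$.

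*Proof.* See Appendix A.1. ∎

We also use the Borsuk–Ulam theorem in the following form: a continuous odd map from a sphere centered at the origin of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero.

## 3. Self-similar orbits

**Definition 3.** A *self-similar orbit* in $\mathcal C$ is a trajectory of some $\phi\in\mathcal C$ such that

$$\phi_\lambda=\phi,\qquad x_N=\lambda x_0\neq0$$

for some $N\ge1$ and $\lambda\in(0,1)$. Its *rate* is $\lambda^{1/N}$. Let $\rho_{\rm ss}(\mathcal C)$ be the supremum of these rates, or zero if there is no such orbit.

Such an orbit satisfies $x_{k+N}=\lambda x_k$ for all $k$, so $\rho_{\rm ss}(\mathcal C)\le\rho_\star(\mathcal C)$. To prove a reverse inequality, we treat two settings together.

- *Odd setting.* The base class is $\mathcal B=\mathcal O^d_\ell$. We take $D=d$, $\mathcal C_{\ell'}=\mathcal O^d_{\ell'}$ and $\Sigma=\{\pm1\}$. Let $e$ be any unit vector.
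- *General setting.* The base class is $\mathcal B=\mathcal S^d_\ell$. We take $D=d+1$, $\mathcal C_{\ell'}=\mathcal S^{d+1}_{\ell'}$ and $\Sigma=\{1\}$. Let $e$ be the last coordinate vector. We identify $\phi\in\mathcal B$ with $(y,w)\mapsto(\phi(y),0)$, which vanishes on $\mathbb Re$, and we pad its trajectories with zeros.

In Propositions 5–7 we assume that $G$ is not a function of $z^s$ for any $s\ge2$. We also assume $0<\rho_\star<1$, where $\rho_\star:=\rho_\star(\mathcal B)$. Fix $\bar\rho\in(\rho_\star,1)$ and $K\ge1$ such that all trajectories of $\mathcal B$ satisfy

$$|x_{k+j}|\le K\bar\rho^{\,j}|x_k|\qquad(j\ge0). \tag{2}$$

**Definition 4.** A *cluster* of a trajectory is a maximal set of times whose outputs are nonzero and equal up to a factor in $\Sigma$. A *window* is a set of $n$ consecutive times, each of which forms a cluster by itself. A trajectory is *discrete* if each compact subset of $\mathbb R^D\setminus\{0\}$ contains $y_k$ for only finitely many $k$.

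On a window of a discrete trajectory, bumps can adjust $n$ consecutive inputs independently. By controllability, this can correct any small state error. We begin with a worst case that looks statistically the same at all scales.

**Proposition 5 (Stationary worst case).** There are a random $\phi\in\mathcal B$ and a random two-sided trajectory $(x_k)_{k\in\mathbb Z}$ of $\phi$, with $|x_0|=1$ and all $x_k\ne0$, such that

$$\omega_k:=(x_k/|x_k|,\ \phi_{|x_k|})$$

is stationary and ergodic. Almost surely, the trajectory is discrete and $|x_k|^{1/k}\to\rho_\star$ as $k\to\infty$.

*Proof.* The law is obtained from a limit of finite-horizon maximizers. See Appendix A.2. ∎

This trajectory need not have a window. The next result creates one.

**Proposition 6 (Creating a window).** Let $\ell_1>\ell$. For almost every pair $(\phi,x)$ of Proposition 5, there are an integer $T$, a map $\phi'\in\mathcal C_{\ell_1}$ and a two-sided trajectory $x'$ of $\phi'$ such that:

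(i) $x'_k=x_k$ unless $0<k<T$, and $\phi'=\phi$ outside a compact subset of $\mathbb R^D\setminus\{0\}$;

(ii) $y'_k\ne0$ whenever $y_k\neq0$;

(iii) $x'$ has a window contained in $[0,T)$.

*Proof.* Take a modification with as few coincidences as possible. If it had no window, the Borsuk–Ulam theorem would remove one more coincidence. See Appendix A.3. ∎

**Proposition 7 (Recurring windows).** Let $\ell_1>\ell$ and $\eta>0$. There are $\phi\in\mathcal C_{\ell_1}$, a trajectory $(x_k)_{k\ge0}$ of $\phi$, constants $M,\gamma>0$, and times $n\le t_0<t_1<\cdots$ with $t_j-t_{j-1}\ge n$, such that:

(W1) inequality (2) holds, possibly with a larger $K$, and $|x_{t_j}|^{1/t_j}\to\rho_\star$;

(W2) for $t_j-n\le p<t_j$, the output $y_p$ is at distance at least $\gamma|x_{t_j}|$ from $0$ and from every $\sigma y_k$ with $k\ne p$ and $\sigma\in\Sigma$;

(W3) for infinitely many $i$, we have $t_j-t_{j-1}\le M+\eta(t_i-t_j)$ for all $1\le j\le i$.

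*Proof.* Apply Proposition 6 at well-separated scales. See Appendix A.4. ∎

We now come to the main result. It holds for every plant of Section 2.

**Theorem 8 (Self-similar orbits approach the worst case).** Let $d\ge1$ and $\ell'>\ell\ge0$.

(i) If $\rho_\star(\mathcal O^d_\ell)<1$, then $\rho_\star(\mathcal O^d_\ell)\le\rho_{\rm ss}(\mathcal O^d_{\ell'})$.

(ii) If $\rho_\star(\mathcal S^d_\ell)<1$, then $\rho_\star(\mathcal S^d_\ell)\le\rho_{\rm ss}(\mathcal S^{d+1}_{\ell'})$.

*Proof.* Write $G(z)=\tilde G(z^s)$ with $s$ maximal, and let $(\tilde A,\tilde B,\tilde C)$ be a minimal realization of $\tilde G$. The recursion $\xi_{k+s}=\tilde A\xi_k+\tilde Bu_k$, $y_k=\tilde C\xi_k$ gives a minimal realization of $G$. The loop thus consists of $s$ uncoupled copies of the loop for $\tilde G$, and its worst-case rate is the $s$th root of theirs. A self-similar orbit of one copy, with the others at rest, is a self-similar orbit of the whole loop. We may therefore assume $s=1$. We may also assume $\rho_\star>0$.

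Fix $\rho<\rho_\star$ and $\ell_1\in(\ell,\ell')$. Put $L=\max\{2,\|A\|+\ell'\|B\|\|C\|\}$, and choose $\eta>0$ with $\theta:=\bar\rho L^\eta<1$. Take the trajectory of Proposition 7 and put $R=K\|C\|$. Below, the constants $\kappa_1,\kappa_2,\kappa_3$ and those in $O(\cdot)$ are independent of $\delta$ and $N$. We choose $\delta$ small and then $N$ large.

*Step 1: a near repetition.* For the indices $i$ in (W3), consider the pairs

$$\big((x_{t_i+k}/|x_{t_i}|)_{k\ge0},\ \phi_{|x_{t_i}|}\big).$$

By (2), they lie in a compact set, with the supremum norm on the first component. Pass to a convergent subsequence and fix a term far along it. Shift time, renumber and rescale so that this term has $t_0=0$ and $|x_0|=1$. For any sufficiently late term $i$, the numbers $N=t_i$ and $\lambda=|x_N|$ satisfy $\lambda^{1/N}>\rho$, $\lambda\le1/4$ and

$$|x_{N+k}-\lambda x_k|\le\delta\lambda\quad(k\ge0),\qquad |\phi_\lambda(y)-\phi(y)|\le\delta\quad(|y|\le3R). \tag{3}$$

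Let $\psi$ be the self-similar map given by Lemma 2(c).

*Step 2: a family of self-similar nonlinearities.* For $1\le j\le i$, put

$$W_j=[t_j-n,t_j),\qquad r_j=\tfrac12\gamma|x_{t_j}|,\qquad \mu_j=\kappa_2\,\delta\lambda L^{t_j-t_{j-1}},$$

where $\kappa_2$ is fixed in Step 3. By (2) and (W3),

$$r_j\ge\frac{\gamma\lambda}{2K},\qquad \frac{\mu_j}{r_j}=O(\delta\theta^{N-t_j}),\qquad \mu_j=O(\delta\theta^N). \tag{4}$$

Let $V$ be the compact convex set of sequences $v=(v_k)_{0\le k<N}$ in $\mathbb R^D$ with $|v_p|\le\mu_j$ for $p\in W_j$, and $v_k=0$ at all other times. For $v\in V$ define

$$\psi^v(y)=\psi(y)+\sum_{j=1}^i\sum_{p\in W_j}\sum_{m\in\mathbb Z}\lambda^m\,\Theta_{y_p,r_j,v_p}(\lambda^{-m}y).$$

For fixed $p$, the terms of the innermost sum have disjoint supports. By (4), the Lipschitz constant of $\psi^v$ is $\ell_1+O(\delta)$. Thus $\psi^v\in\mathcal C_{\ell'}$ for small $\delta$, and $(\psi^v)_\lambda=\psi^v$. For large $N$, (4) also gives $\sum_p|v_p|\le\delta$.

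We evaluate the bumps at $y_k$ for $0\le k<N$. Note that $|y_k|\le R$.

- The terms with $m=0$ sum to $v_k$, by (W2).
- The terms with $m\ge1$ contribute at most $\kappa\lambda\sum_p|v_p|\le\kappa\delta\lambda$ in norm.
- The terms with $m=-1$ vanish. For small $\delta$, (3) and (4) give $|\lambda y_k-y_{N+k}|\le r_j$, while $y_{N+k}$ is at distance at least $2r_j$ from each $\sigma y_p$.
- The terms with $m\le-2$ vanish. For large $N$ we have $\lambda^2R\le r_j$, while $|y_p|\ge2r_j$.

Together with Lemma 2(c), this gives, with $\kappa_1=2\kappa$,

$$|\psi^v(y_k)-u_k-v_k|\le\kappa_1\delta\lambda\qquad(0\le k<N,\ v\in V). \tag{5}$$

*Step 3: a fixed point.* Given $v\in V$, construct a plant trajectory $\tilde x$ as follows. For each $j$, start from $x_{t_{j-1}}$ at time $t_{j-1}$ and use the feedback $\psi^v$ until time $t_j-n$. On $W_j$, use the unique inputs $\tilde u_p$ that steer the state to $x_{t_j}$ if $j<i$, or to $\lambda x_0$ if $j=i$. These inputs exist by controllability.

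For $t_{j-1}\le k<t_j-n$, inequality (5) gives

$$|\tilde x_{k+1}-x_{k+1}|\le L|\tilde x_k-x_k|+\|B\|\kappa_1\delta\lambda.$$

The error on entering $W_j$ is therefore at most $\|B\|\kappa_1\delta\lambda L^{t_j-t_{j-1}}$. By (3), the target differs from $x_{t_j}$ by at most $\delta\lambda$. The input and output errors on $W_j$ are fixed linear functions of these two state errors. Hence

$$|\tilde u_p-u_p|+\ell'|\tilde y_p-y_p|\le\kappa_3\,\delta\lambda L^{t_j-t_{j-1}}\qquad(p\in W_j),$$

where $\kappa_3$ does not depend on $\kappa_2$. Set $\kappa_2=\kappa_1+\kappa_3$, and define

$$v'_p=v_p+\tilde u_p-\psi^v(\tilde y_p)\qquad(p\in W_j).$$

The last inequality and (5) give $|v'_p|\le\mu_j$. Thus $v\mapsto v'$ is a continuous map from $V$ to itself, and it has a fixed point by Brouwer's theorem. At that point, $\tilde u_k=\psi^v(\tilde y_k)$ for all $0\le k<N$, and $\tilde x_N=\lambda\tilde x_0$. This is a self-similar orbit in $\mathcal C_{\ell'}$ with rate greater than $\rho$. ∎

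**Corollary 9 (Exact rate).** If $\rho_\star(\mathcal O^d_\ell)<1$, then

$$\rho_\star(\mathcal O^d_\ell)=\lim_{\ell'\downarrow\ell}\rho_{\rm ss}(\mathcal O^d_{\ell'}).$$

If, in addition, $\ell>0$ is a continuity point of $\ell\mapsto\rho_\star(\mathcal O^d_\ell)$, then $\rho_\star(\mathcal O^d_\ell)=\rho_{\rm ss}(\mathcal O^d_\ell)$. This condition excludes at most countably many $\ell$.

*Proof.* The first claim follows from Theorem 8(i), the inequality $\rho_{\rm ss}\le\rho_\star$, and right-continuity. For the second, apply Theorem 8(i) to $\ell_0<\ell$ and let $\ell_0\uparrow\ell$. A monotone function has at most countably many discontinuities. ∎

## 4. Computation

Write $\rho_\star(\ell)$ for $\rho_\star(\mathcal O^d_\ell)$. We use two published facts. The first is that first-order sentences over the reals with rational coefficients are decidable [16].

The second is the interpolation theorem of [17], applied to $f+\frac\ell2|\cdot|^2$. For $\ell>0$, finitely many triples $(y_i,u_i,f_i)$ are the points, gradients and values of a function with $\ell$-Lipschitz gradient if and only if, for all $i$ and $j$,

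$$f_i-f_j-\tfrac12\langle u_i+u_j,\,y_i-y_j\rangle\le\tfrac\ell4|y_i-y_j|^2-\tfrac1{4\ell}|u_i-u_j|^2. \tag{6}$$

For $\mathcal O^d_\ell$, adjoin $(0,0,0)$ and the reflected triples $(-y_i,-u_i,f_i)$, and symmetrize the interpolant. By compactness of the class, the same criterion applies to countable families.

**Theorem 10 (Computing the rate).** Let $A,B,C$ and $\epsilon>0$ be rational, and suppose $\ell>0$ and $\rho_\star(\ell)<1$.

(i) There is an algorithm that, given rational $\ell$ and $\ell'>\ell$, halts and returns a rational $q$ with $\rho_\star(\ell)<q\le\rho_\star(\ell')+\epsilon$.

(ii) There is an algorithm that, given rational approximations of $\ell$ to any requested accuracy, halts whenever $\ell$ is a continuity point of $\rho_\star$. It returns $q$ with $\rho_\star(\ell)<q\le\rho_\star(\ell)+\epsilon$.

*Proof.* For rational $\ell$ and $q$, the inequality $a_N(\mathcal O^d_\ell)<q^N$ is decidable by (6). It holds for some $N$ exactly when $q>\rho_\star(\ell)$. This supplies upper bounds.

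For lower bounds, fix rationals $0<\ell_0<\ell_1$. There is a rational $c>0$ with the following property. Suppose two triples each satisfy (6) with constant $\ell_0$ against $(0,0,0)$, in both orders, and $|y_i|\le c|y_j|$. Then they satisfy (6) with constant $\ell_1$ against each other, in both orders. To see this, normalize $|y_j|=1$. As $y_i\to0$, the $i$th triple tends to zero, where the required inequalities hold with margin at least $(\ell_1-\ell_0)/4$. The property is decidable, so such a $c$ can be found by search.

A *lower certificate* consists of integers $N,J\ge1$, a number $\lambda\in(0,1)$, a plant trajectory with $x_N=\lambda x_0\ne0$, and numbers $f_0,\dots,f_{N-1}$. We require two things.

- Inequality (6) holds with constant $\ell_0$ on the set formed by $(0,0,0)$ and the triples $(\pm\lambda^my_k,\pm\lambda^mu_k,\lambda^{2m}f_k)$, for $0\le k<N$ and $0\le m\le J$.
- For $0\le j,k<N$, we have $\lambda^J|y_k|\le c|y_j|$ whenever $y_j\ne0$.

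By homogeneity and the choice of $c$, the family with all $m\ge0$ then satisfies (6) with constant $\ell_1$. Hence $\rho_\star(\ell_1)\ge\lambda^{1/N}$. Conversely, every self-similar orbit in $\mathcal O^d_{\ell_0}$ gives a lower certificate for large $J$. For fixed $N$ and $J$, the existence of a certificate with rate above a given rational is decidable.

For (i), take $\ell_1=\ell'$ and $\ell_0\in(\ell,\ell')$. Search in parallel for a rational $q>\rho_\star(\ell)$ such that either $q\le\epsilon$ or there is a lower certificate with rate above $q-\epsilon$. By Theorem 8(i), every rational $q\in(\rho_\star(\ell),\rho_\star(\ell)+\epsilon)$ qualifies.

For (ii), search also over rationals $\ell_0<\ell_1<\ell<\ell_2$, and test the upper bound at $\ell_2$. Continuity at $\ell$ and Theorem 8(i) again ensure success. ∎

The hypothesis $\rho_\star(\ell)<1$ itself has a finite certificate, namely $a_N<1$ for some $N$. The proof gives no useful bound on the running time.

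## 5. Matching IQC certificates

The upper bounds can also be expressed in the framework of [1]. The following is the standard quadratic separation argument [18], applied to finite-memory multipliers like those of [8]. We include it to connect the two sides of the problem.

**Proposition 11.** Let $\mathcal C$ be $\mathcal O^d_\ell$ or $\mathcal S^d_\ell$, and let $\rho_\star(\mathcal C)<\rho<1$. Then all poles of $G$ lie in $|z|<\rho$. Moreover, there is a pointwise IQC $\Pi=\Psi^*Q\Psi$, with $\Psi$ a finite delay line, that holds for every $\phi\in\mathcal C$ and satisfies

$$\begin{bmatrix}G(z)I\\ I\end{bmatrix}^*\Pi(z)\begin{bmatrix}G(z)I\\ I\end{bmatrix}\prec0\qquad(|z|=\rho).$$

*Proof.* The claim about poles holds because $0\in\mathcal C$. Choose $N\ge n$ with $a_N<\rho^N$, and write $\zeta=(y_0,u_0,\dots,y_{N-1},u_{N-1})$. Let $\mathcal T$ be the subspace of plant trajectories. Let $\mathcal G$ be the closed cone of all $\zeta$ whose pairs lie on the graph of a single $\phi\in\mathcal C$.

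By observability, $h(\zeta)=|x_0|^2-\rho^{-2N}|x_N|^2$ is a quadratic form on $\mathcal T$. Extend it to the whole space. It is positive on $(\mathcal T\cap\mathcal G)\setminus\{0\}$. By compactness of the unit sphere, there are $c,\epsilon>0$ such that

$$\zeta^{\mathsf T}Q\zeta:=h(\zeta)+c\operatorname{dist}(\zeta,\mathcal T)^2-\epsilon|\zeta|^2\ge0\quad\text{on }\mathcal G.$$

Let $\Psi$ list the last $N$ pairs $(y_k,u_k)$. Then the IQC holds at every time. On a nonzero complex plant trajectory $x_k=z^kx_0$ with $|z|=\rho$, both $h$ and the distance term vanish. The form is therefore negative there. ∎

The class $\mathcal C$ is closed under multiplication by $\tau\in[0,1]$, and pointwise IQCs are $\rho$-IQCs. The exponential stability theorem of [1] therefore certifies the rate $\rho$. For an odd class with $\rho_\star<1$, every rate in $(\rho_\star,1)$ thus has a finite-memory IQC certificate. Every rate below $\rho_\star$ is refuted by a self-similar orbit in each wider class.

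## 6. Example

Let $d=1$, $\ell=11/15$ and $G(z)=z/(z^2+\frac14)$. The loop is

$$y_{k+1}=-\tfrac14y_{k-1}+\phi(y_k).$$

Since $\frac14+\frac{11}{15}<1$, we have $\rho_\star(\mathcal O^1_\ell)<1$. Every admissible constant gain gives two complex poles of modulus $1/2$. Linearization therefore predicts the rate $1/2$ for the whole class.

Now let $\phi$ be the odd piecewise linear function with nodes

$$\phi\big((\tfrac35)^k\big)=\tfrac{11}{60}\big(-\tfrac35\big)^k\qquad(k\in\mathbb Z).$$

Its slopes are $\pm11/15$, and $\phi_{9/25}=\phi$. Starting from $y_0=1$ and $y_1=3/5$, we obtain $y_2=-9/25$ and $y_3=-27/125$. Hence $y_{k+2}=-\frac9{25}y_k$ for all $k$. This is a self-similar orbit with $N=4$ and rate $3/5$.

No rate below $3/5$ can therefore be certified for this class. Restricting to smooth nonlinearities does not help: they are dense in $\mathcal O^1_\ell$, so they give the same $a_N$.

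## 7. Conclusion

For a strictly proper single-input single-output discrete-time plant with odd slope-restricted nonlinearities, a worst-case rate below one has finite witnesses on both sides, up to an arbitrarily small widening of the slope interval. IQCs bound it from above and self-similar orbits bound it from below.

Three questions remain open here. We do not know whether the exceptional widths in Corollary 9 occur. We have not removed the additional dimension for nonlinearities that are not odd; the argument needs it only in Step 3 of Appendix A.3. Finally, the proof relies on decay to keep the outputs discrete, so it says nothing about loops with $\rho_\star\ge1$.

## Appendix

### A.1 Proof of Lemma 2

Write $\phi=\nabla f$ with $f(0)=0$. Lipschitz constants can be checked by bounding Hessians almost everywhere. In the odd case, perform (a) and (b) at $a$ and reflect them to $-a$. The construction in (c) preserves evenness of $f$.

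(a) Let $g(y)=f(y)-f(a)-\langle\phi(a),y-a\rangle$. Then $|\nabla g|\le\ell|y-a|$ and $|g|\le\frac\ell2|y-a|^2$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\Lambda\ge1$, put

$$\chi(y)=\chi_0\big(\Lambda^{-1}\log(r/|y-a|)\big).$$

Then $|\nabla\chi|=O(\Lambda^{-1}|y-a|^{-1})$ and $\|\nabla^2\chi\|=O(\Lambda^{-1}|y-a|^{-2})$. The Hessian of $f-\chi g$ is therefore $(1-\chi)\nabla^2f+O(\ell/\Lambda)$. Its gradient has the required properties for large $\Lambda$.

(b) Take the gradient of $\chi((y-a)/r)\,\langle v,y-a\rangle$. Here $\chi$ is a fixed smooth function supported in the open unit ball and equal to $1$ on the ball of radius $1/2$.

(c) Write $(Sf)(y)=\lambda^2f(y/\lambda)$ and $g=f-S^{-1}f$. On $\{|y|\le3R\}$ we have $|\nabla g|\le\delta$ and $|g|\le3R\delta$. Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$, scaled to equal $1$ for $|y|\le2R$ and $0$ for $|y|\ge3R$. Put

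$$F=f+S(\chi g)=S\big[(1-\chi)S^{-1}f+\chi f\big].$$

The second expression gives $\|\nabla^2F\|\le\ell+O(\delta/R)$. The first gives $|\nabla F-\phi|=O(\delta\lambda)$.

Moreover, $F=f$ for $|y|\ge3\lambda R$, and $F=Sf$ for $|y|\le2\lambda R$. Hence $F=SF$ near the sphere $|y|=\lambda R$. The restriction of $F$ to $\lambda R\le|y|\le R$ therefore extends to an $S$-invariant $C^1$ function on $\mathbb R^D$ with the same Hessian bound. Let $\psi$ be its gradient.

For $|y|\le R$ we have

$$|\psi(\lambda y)-\phi(\lambda y)|\le\lambda|\psi(y)-\phi(y)|+\lambda\delta.$$

By induction, the bound $\kappa\delta\lambda$, with $\kappa\ge2$, passes from the annulus to the whole ball. ∎

### A.2 Proof of Proposition 5

Let $\Omega$ be the compact metrizable space of pairs $(x,\phi)$ with $|x|=1$ and $\phi\in\mathcal B$. Put

$$x^+=Ax+B\phi(Cx),\qquad r=|x^+|,\qquad \tau(x,\phi)=(x^+/r,\phi_r).$$

The function $r$ is continuous, and $\tau$ is defined and continuous where $r>0$.

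Let $\nu_N$ be the empirical measure of the first $N$ points of the $\tau$-orbit of a maximizer for $a_N$. Then

$$\int\log r\,d\nu_N=\tfrac1N\log a_N\ge\log\rho_\star.$$

Let $\nu$ be a weak limit point. Testing against $\log\max\{r,\epsilon\}$ and letting $\epsilon\downarrow0$ gives $\int\log r\,d\nu\ge\log\rho_\star$. In particular, $\tau$ is defined and continuous $\nu$-almost everywhere, so $\nu$ is invariant.

Replace $\nu$ by an ergodic component that satisfies the same inequality. Extend the resulting process to a two-sided stationary ergodic process $(\omega_k)$ with $\omega_{k+1}=\tau\omega_k$. Set $(x_0,\phi)=\omega_0$. Recover $x_k$ from the direction in $\omega_k$ and the relation $|x_{k+1}|=r(\omega_k)|x_k|$. This is a trajectory of $\phi$. The ergodic theorem gives $\lim|x_k|^{1/k}\ge\rho_\star$, and Definition 1 gives the reverse inequality.

For discreteness we use the mass transport principle, as in [19]. Fix an integer $m\ge1$. Let $H(j,k)$ be the indicator of the event $1/m\le|y_j|/|x_k|\le m$. By stationarity,

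$$\mathbb E\sum_jH(j,0)=\mathbb E\sum_kH(0,k).$$

If $H(0,k)=H(0,k')=1$ with $k<k'$, then (2) gives $m^{-2}\le K\bar\rho^{\,k'-k}$. The right side is therefore finite. So almost surely only finitely many $j$ satisfy $1/m\le|y_j|\le m$. ∎

### A.3 Proof of Proposition 6

By discreteness, all clusters are finite. For a cluster $c$ with first time $j$, write $y_k=\sigma_ky_j$ for $k\in c$, and define its *signed indicator*

$$q_c=\sum_{k\in c}\sigma_kz^{-k}.$$

We identify scalar sequences with series in $z^{-1}$, so that $G$ acts by causal convolution.

**Step 1: spanning intervals.** Call an interval $[k,k+h)$ *spanning* if every $l\ge k+h$ is the time of the first nonzero entry of some real linear combination of the sequences $G^mq_c$. Here $m\ge0$, and $c$ ranges over the clusters contained in the interval. We show that a spanning interval exists almost surely.

Clusters exist, since otherwise observability would give $x_0=0$. The field $\mathbb C(z)$ is a finite extension of $\mathbb C(G)$. Hence the $\mathbb C(G)$-span $E\neq\{0\}$ of all the $q_c$ is spanned by finitely many of them, say $q_1,\dots,q_b$.

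There are only countably many finite lists of signed indicators. By Poincaré recurrence, almost surely there is therefore a $t\ge1$ such that each $z^{-t}q_i$ is again the signed indicator of a cluster. Thus $z^{-t}E\subseteq E$. Since $z^{-t}$ is algebraic over $\mathbb C(G)$, it follows that $E$ is a vector space over $\mathbb C(G,z^t)$.

The Galois group of $\mathbb C(z)$ over $\mathbb C(z^t)$ consists of the rotations $z\mapsto\zeta z$ with $\zeta^t=1$. No nontrivial rotation fixes $G$, because $G$ is not a function of $z^s$ for any $s\ge2$. Hence $\mathbb C(G,z^t)=\mathbb C(z)$, and so $E=\mathbb C(z)$.

Let $r\ge1$ be the relative degree of $G$. Clearing denominators gives polynomials $\pi\ne0$ and $\pi_{ij}$ such that

$$\pi(G)z^{-j}=\sum_{i=1}^b\pi_{ij}(G)\,q_i\qquad(0\le j<r).$$

If $\pi$ vanishes to order $m_0$ at zero, then $G^m\pi(G)z^{-j}$ has its first nonzero entry at time $r(m+m_0)+j$. These times include every $l\ge rm_0$. Taking a real or imaginary part gives real coefficients. A sufficiently large interval is therefore spanning.

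By stationarity, there is an $h$ for which $[0,h)$ is spanning with positive probability. By the ergodic theorem, its spanning translates almost surely have positive density. Consequently, there is a function $g(T)=o(T)$ such that every subinterval of $[0,T)$ of length at least $g(T)$ contains a spanning interval.

**Step 2: a maximal modification.** Fix a large $T$ and put $I=[0,T)$. Call a cluster *free* if it is contained in $I$. For a trajectory $x'$, let $\mathcal U(x')$ be the real span of the signed indicators of its free clusters.

Call $(\phi',x')$ *admissible* if:

- $\phi'\in\mathcal C_{\ell''}$ for some $\ell''<\ell_1$, and $x'$ is a trajectory of $\phi'$;
- conditions (i) and (ii) of the proposition hold;
- $\mathcal U(x')\supseteq\mathcal U(x)$.

The original pair is admissible, and every admissible trajectory is discrete. Choose an admissible pair that maximizes the integer

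$$P=\#\{k\in I:\ y'_k\ne0\}+\dim\mathcal U(x')\le2T.$$

Write $\mathcal U=\mathcal U(x')$. Say that $v\in\mathcal U$ *fails at* $l\in I$ if $Gv$ agrees with some element of $\mathcal U$ on $[0,l)$, but with none on $[0,l]$. In that case, call $l$ a *failure time*.

**Step 3: there are at most $nD$ failure times.** Suppose instead that $nD+1$ elements of $\mathcal U$ fail at distinct times. A nontrivial combination of them fails at the earliest of the times belonging to its nonzero terms. They therefore span a space $\mathcal V$ of dimension $nD+1$ in which every nonzero element fails.

Use Lemma 2(a) to flatten $\phi'$ near each nonzero $y'_k$ with $k\in I$. By discreteness, the balls can be chosen disjoint and free of all other output values and their images under $\Sigma$. The Lipschitz constant can be kept below $\ell_1$.

For small $v\in\mathcal V$, add bumps at the values of the free clusters. This gives a map $\phi^v$ with Lipschitz constant below $\ell_1$ and the following properties.

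- For $k\in I$ with $y'_k\neq0$, it equals $u'_k+v_ke$ on a neighborhood of $y'_k$ that does not depend on $v$.
- It agrees with $\phi'$ at every $y'_k$ with $k\notin I$.
- It agrees with $\phi$ on a fixed neighborhood of the origin.

Let $x'_k+\xi_k$ be the trajectory of $\phi^v$ starting from $x'_0$. For small $v$ and $k\in I$,

$$\xi_0=0,\qquad \xi_{k+1}=A\xi_k+\begin{cases}B\,v_ke,&y'_k\ne0,\\ B\,\phi(C\xi_k),&y'_k=0.\end{cases} \tag{7}$$

The map $v\mapsto\xi_T\in\mathbb R^{nD}$ is continuous and odd. In the odd setting, this is because $\phi$ is odd. In the general setting, induction gives $C\xi_k\in\mathbb Re$, where $\phi$ vanishes, so the map is linear.

By the Borsuk–Ulam theorem, there are arbitrarily small nonzero $v\in\mathcal V$ with $\xi_T=0$. For such a $v$, extend $\xi$ by zero. Then $x''=x'+\xi$ is a two-sided trajectory of $\phi^v$.

Take $v$ small enough. Nonzero outputs then remain nonzero. By discreteness, a time in $I$ with $y'_k\ne0$ cannot join a cluster containing a time that was outside its old cluster. Relative signs within the resulting clusters are unchanged. Each free cluster of $x'$ is thus a union of free clusters of $x''$, and $\mathcal U(x'')\supseteq\mathcal U$. So $(\phi^v,x'')$ is admissible, and neither term of $P$ decreases.

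Let $v$ fail at $l$. Elements of $\mathcal U$ vanish at zeros of $y'$, so $(Gv)_k=0$ at each such zero $k<l$. Induction in (7) then gives

$$y''_k=y'_k+(Gv)_k\,e\qquad(0\le k\le l).$$

The time $l$ cannot be the first time of a free cluster, because the coefficient of that cluster could then be chosen to match $(Gv)_l$. Three cases remain.

- If $y'_l=0$, failure means $(Gv)_l\ne0$. The number of nonzero outputs increases.
- If $l$ lies in a cluster that is not free, failure again means $(Gv)_l\ne0$. The outputs outside $I$ are unchanged and $y'_l$ is isolated among output values, so $l$ belongs to a new free cluster.
- If $l$ lies in a free cluster with first time $j<l$, failure means $(Gv)_l\ne\sigma_l(Gv)_j$. That cluster splits.

In each case $P$ increases, which contradicts maximality.

**Step 4: finding the window.** Removing the failure times divides $I$ into at most $nD+1$ intervals. Let $J=[a,a')$ be one of them. Let $\mathcal U_J$ consist of the restrictions to $[0,a')$ of the elements of $\mathcal U$ that vanish before time $a$.

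If $v\in\mathcal U$ vanishes before $a$, then so does $Gv$. Since $J$ contains no failure time, $Gv$ agrees on $[0,a')$ with an element of $\mathcal U$. By causality, $\mathcal U_J$ is therefore invariant under $G$.

Suppose $[k,k+h)\subseteq J$ is spanning for the original trajectory. Since $\mathcal U\supseteq\mathcal U(x)$, the space $\mathcal U_J$ contains the restrictions of all the sequences $G^mq_c$ associated with this interval. Hence each $l\in[k+h,a')$ is the time of the first nonzero entry of an element of $\mathcal U$. Such a time is the first time of a free cluster.

By Step 1, all but $nD+(nD+1)g(T)=o(T)$ times in $I$ are therefore first times of free clusters. Each free cluster with more than one element contains one of these exceptional times. Thus all but $o(T)$ times in $I$ form clusters by themselves. For large $T$, some $n$ of them are consecutive. ∎

### A.4 Proof of Proposition 7

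Take the process of Proposition 5. Fix an integer $T$ and a number $\gamma_0\in(0,1)$, and put $\mathcal A=\{\gamma_0\le|y|\le1/\gamma_0\}$. Call time $0$ a *site* if there are $\phi'\in\mathcal C_{\ell_1}$ and a two-sided trajectory $x'$ of $\phi'$ such that:

(a) $x'_k=x_k$ unless $0<k<T$; $\phi'=\phi$ outside $\mathcal A$; and each $y'_k$ either equals $y_k$ or lies in $\mathcal A$;

(b) for $n$ consecutive times $p\in[0,T)$, we have $y'_p\in\mathcal A$ and $|y'_p-\sigma y'_k|\ge\gamma_0$ for all $k\ne p$ and $\sigma\in\Sigma$.

By compactness of $\mathcal C_{\ell_1}$, this is a closed condition on $(\phi,x)$ in the product topology, so it is measurable. By Proposition 6 and discreteness, it holds almost surely for some $T$ and some rational $\gamma_0$. Fix values for which it has positive probability. Call time $k$ a site if the condition holds after shifting time by $k$ and rescaling by $|x_k|$.

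Sites almost surely have positive density in both time directions, so their gaps grow sublinearly. Hence, for some $M_0$, the following property of a time $a$ has positive probability:

$$\text{for every integer }m\ge0,\text{ the interval }[\,a-m-\eta m-M_0,\ a-m\,]\text{ contains a site.} \tag{8}$$

Fix a realization for which (8) holds for infinitely many $a>0$ and $|x_k|^{1/k}\to\rho_\star$.

Choose $S\ge T$ with $K\bar\rho^S\le\gamma_0^2/2$. Let $k_0$ be the first nonnegative site, and let $k_j$ be the first site at or after $k_{j-1}+S$. Let $\phi^{(j)}$ be the modified nonlinearity at $k_j$, in the original scale. It differs from $\phi$ only in the annulus $\mathcal A_j=|x_{k_j}|\mathcal A$. By (2), the outer radius of each annulus is at most half the inner radius of the preceding one.

Perform all the modifications, and call the resulting state sequence $x''$. Put

$$\phi''=\phi+\sum_j(\phi^{(j)}-\phi).$$

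The annuli are disjoint, so $\phi''\in\mathcal C_{\ell_1}$. To check that $x''$ is a trajectory of $\phi''$, it suffices to show that $\phi^{(j)}(y''_k)=\phi(y''_k)$ for $k\notin[k_j,k_j+T)$. If $y''_k\ne y_k$, then $y''_k$ lies in another annulus, and the claim is clear. If $y''_k=y_k$, then the $j$th modified trajectory passes from $x_k$ to $x_{k+1}$, and the claim follows because $B$ is injective.

Let $[t_j-n,t_j)$ be the window created at $k_j$. Then $k_j+n\le t_j\le k_j+T$, so $t_j-t_{j-1}\ge n$. Let $L\ge1$ bound the one-step growth of the state in $\mathcal C_{\ell_1}$. We verify the three properties for $(\phi'',x'')$.

*(W1).* Every time is within $T$ steps, in each direction, of a time at which $x''=x$. Therefore (2) holds for $x''$ with constant $K(L/\bar\rho)^{2T}$. Also,

$$L^{-T}|x_{k_j+T}|\le|x''_{t_j}|\le L^T|x_{k_j}|,$$

which gives the limit.

*(W2).* By (b) and the separation of the annuli, each output in the $j$th window is at distance at least $\gamma_0|x_{k_j}|/2$ from the origin and from all other outputs and their images under $\Sigma$. Take $\gamma=\gamma_0/(2L^T)$.

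*(W3).* Let $a\ge k_0$ satisfy (8), and let $i$ be the largest index with $k_i\le a$. Taking $m=0$ shows that $a-k_i<S+M_0$. For $1\le j\le i$, there is no site in $[k_{j-1}+S,k_j)$. Taking $m=a-k_j+1$ therefore gives

$$k_j-k_{j-1}\le S+M_0+1+\eta(a-k_j+1).$$

Since $0\le t_j-k_j\le T$, this yields (W3) with a constant $M$ independent of $a$. ∎
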